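# A Johnson–Lindenstrauss theorem for nonlinear port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the order needed for structure-preserving reduction of a nonlinear port-Hamiltonian system. The system has $m$ ports and constant coefficient matrices, and it starts from rest. Its Hamiltonian has a Lipschitz gradient and a quadratic lower bound. We construct a port-Hamiltonian model of order $O(m\varepsilon^{-2}\log(1/\varepsilon))$ whose output is within $\varepsilon$ of the true output, on a fixed time interval, for every input in the unit ball of $L^2$. The implied constant depends on the interval and on bounds for the system, but not on the state dimension. The reduced coefficient matrices are constant, and losslessness, strict dissipation and strong convexity are inherited. For strictly dissipative, strongly convex gradient systems with bounded inputs, a mean-square version holds on all time intervals at once. In contrast, there are systems in the same class for which every equally accurate port-Hamiltonian Petrov–Galerkin model has order or projector norm at least $\exp(c\varepsilon^{-2/3})$. The exponent $2$ is optimal among strongly convex models that encode states and internal forces linearly and with bounded distortion of the states. The results concern order: the cost of evaluating the reduced Hamiltonian is independent of the state dimension, but it can be exponential in $1/\varepsilon$.

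**Key words.** nonlinear model reduction, port-Hamiltonian, structure preservation, random embedding, convex interpolation

**AMS subject classifications.** 93A15, 93B11, 41A46, 65P10

## 1. Introduction and Background

A reduced model that replaces a component of a network must respond correctly to inputs that were unknown when it was built. It should also obey the same kind of energy balance as the component. We ask how many states are needed to meet both requirements when the component is nonlinear and arbitrarily large.

### 1.1. Port-Hamiltonian systems

We consider systems

$$
\dot x=(J-R)\nabla H(x)+Bu,\qquad y=B^T\nabla H(x),\qquad x(0)=0, \tag{1.1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and constant matrices $J=-J^T$, $R=R^T\succeq0$ and $B$. Put $A=J-R$, and call $f=\nabla H$ the *internal force*. Norms are Euclidean or spectral unless indicated. For $\mu>0$, we write $H\in\mathcal H(\mu,L)$ if

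$$
H(0)=0,\qquad H(x)\ge\tfrac\mu2\|x\|^2,\qquad \|f(x)-f(x')\|\le L\|x-x'\|
$$

for all $x,x'$. Then $f(0)=0$ and $\kappa=L/\mu\ge1$. Convexity is assumed only where stated. The letters $C,c$ denote positive absolute constants, which may change from line to line, and subscripts indicate further dependence.

We seek a model of the same form,

$$
\dot x_r=(J_r-R_r)\nabla H_r(x_r)+B_ru,\qquad y_r=B_r^T\nabla H_r(x_r),\qquad x_r(0)=0, \tag{1.2}
$$

with $x_r\in\mathbb R^r$, and we put $A_r=J_r-R_r$. Such a model is passive whenever $H_r\ge0$.

### 1.2. Petrov–Galerkin models and their successors

Chaturantabut, Beattie and Gugercin [5] obtain (1.2) from matrices $V_r,W_r\in\mathbb R^{n\times r}$ by setting

$$
W_r^TV_r=I_r,\qquad H_r(x_r)=H(V_rx_r),\qquad A_r=W_r^TAW_r,\qquad B_r=W_r^TB. \tag{1.3}
$$

Their error bound is small when the states lie near $\mathsf{Ran}(V_r)$ and the internal forces lie near $\mathsf{Ran}(W_r)$. The bases come from training trajectories, from a linearization, or from both. This leaves open whether any model of moderate order is accurate for all inputs of a given size.

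Later work has developed nonlinear balancing [14], gradient-preserving hyper-reduction [17], and reduction on nonlinear manifolds [4, 11, 19]. Symplectic decoders have a universal approximation property [10]. Random sketches have been used to accelerate projection methods [3, 12], and Kolmogorov widths of nonlinear reachable sets are estimated in [24]. To our knowledge, no earlier result bounds the order of an accurate model (1.2) in terms of the tolerance and the coarse bounds on (1.1) alone.

The closest precedent for our method is the work of Cohen, DeVore, Petrova and Wojtaszczyk [6]. They encode a compact set by a Johnson–Lindenstrauss map [13] and decode it by Lipschitz extension. Generic projection followed by extension also appears in the theory of attractors [9]. A vector field obtained this way need not have any energy structure. To reach (1.2), the compressed forces must form a gradient, and the compression must be compatible with a constant dissipative matrix.

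Both problems are solved in §2, on any bounded set of states (Theorem 2.3). In §3 we apply the result to reachable sets and obtain input-independent error bounds (Theorems 3.2 and 3.3). In §4 we show that models of the form (1.3) can be exponentially worse (Theorem 4.2), and that our exponent is optimal for the type of encoding we use (Theorem 4.3).

## 2. Preserving port-Hamiltonian Structure under Random Embeddings

As in [5], the reduced state will approximate $W_r^Tx$ and the reduced force will approximate $V_r^Tf(x)$. We replace the condition $W_r^TV_r=I_r$ by

$$
\mathbb E\,[V_rW_r^T]=I_n
$$

for a random pair $V_r,W_r$. The states and forces then need not be near the ranges of these matrices. What matters is that the work $\oint f^Tdx$ around closed paths, which is zero for the full system, stays small after compression.

### 2.1. Lifting the structure matrices

A Gaussian matrix does not intertwine $A$ with a small matrix. We first embed $A$ in a Kronecker product $A_0\otimes I_n$, which is compatible with every map acting on the second factor. The construction is modeled on dilations and triangular models of dissipative operators [20], and its last step is Douglas's factorization [7].

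**Lemma 2.1.** *Let $\ell\ge1$ be an integer and $\tau=2^{-\ell}\|A\|$. There are $q\le3\ell+4$, a $q\times q$ matrix $A_0=J_0-R_0$ with $J_0$ skew and $R_0$ symmetric, and $E,U,D\in\mathbb R^{qn\times n}$ such that*

$$
U^TU=U^TE=I_n,\qquad \|E\|,\|D\|\le C,\qquad EA=(A_0\otimes I_n)U-\tau D. \tag{2.1}
$$

*Moreover, $\|A_0\|\le C\|A\|$ and $R_0\succeq\lambda_{\min}(R)I$. We have $J_0=0$ if $J=0$, and $R_0=0$ if $R=0$. If $A$ is invertible and $2^\ell\ge\operatorname{cond}(A)$, then $D=0$.*

*Proof.* Let $M$ be an $n\times n$ matrix with $M+M^T\preceq0$. Say that $(M_0,Y)$ *represents* $M$ if $M_0+M_0^T\preceq0$, $\|M_0\|\le C\|M\|$, $\|Y\|\le C$, and

$$
Y^T(M_0\otimes I)Y=M,\qquad \|(M_0\otimes I)Yv\|\le C\big(\|Mv\|+2^{-\ell}\|M\|\|v\|\big)\quad\text{for all }v.
$$

The zero matrix is trivially represented. For $M\neq0$, put $\sigma_j=2^{-j}\|M\|$, $0\le j\le\ell$. Let $\Pi_j$ be the spectral projector of $(M^TM)^{1/2}$ for $(\sigma_{j+1},\sigma_j]$ if $j<\ell$, and for $[0,\sigma_\ell]$ if $j=\ell$. Then

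$$
\|M\Pi_j\|\le\sigma_j,\qquad \sum_j\sigma_j^2\|\Pi_jv\|^2\le4\|Mv\|^2+\sigma_\ell^2\|v\|^2. \tag{2.2}
$$

If $M$ is skew, it commutes with each $\Pi_j$. By (2.2), it is represented by the block diagonal matrix $M_0$ and the stacked matrix $Y$ with respective blocks

$$
\sigma_j\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \begin{bmatrix}\Pi_j\\ M\Pi_j/(2\sigma_j)\end{bmatrix}.
$$

In general, put $R'=-\frac12(M+M^T)$ and let $Y$ have blocks $Y_j=\sigma_j^{-1/2}(R')^{1/2}\Pi_j$. Then

$$
\|Y_jv\|^2=-\sigma_j^{-1}(\Pi_jv)^TM\Pi_jv\le\|\Pi_jv\|^2.
$$

If $M$ is symmetric, $(-\operatorname{diag}(\sigma_j),Y)$ represents it. Otherwise, let $T_0$ be lower triangular, with diagonal entries $-\sigma_j$ and entries $-2\sqrt{\sigma_j\sigma_k}$ for $j>k$. Its symmetric part is $-ss^T$, where $s_j=\sqrt{\sigma_j}$. Since $\sum_js_jY_j=(R')^{1/2}$, the remainder

$$
S=M-Y^T(T_0\otimes I)Y
$$

is skew. Summing over diagonals gives $\|T_0\operatorname{diag}(\sigma_j)^{-1}\|\le1+2\sum_{i\ge1}2^{-i/2}<6$. Hence (2.2) bounds both $\|(T_0\otimes I)Yv\|$ and $\|Sv\|$ by $C(\|Mv\|+\sigma_\ell\|v\|)$. The direct sum of $(T_0,Y)$ with a representation of $S$ therefore represents $M$. It has size at most $3(\ell+1)$.

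We may assume $A\ne0$. Apply this construction to $M=A+\rho I$, where $\rho=\lambda_{\min}(R)$. Replace $(M_0,Y)$ by $(C^2M_0,Y/C)$ so that $\|Y\|\le1$. Append the block $(I-Y^TY)^{1/2}$ to $Y$, obtaining an isometry $U$, and append a zero row and column to $M_0$. Then $A_0=M_0-\rho I$ has the stated structure.

Put $X=(A_0\otimes I)U-UA$. Since $\rho\|v\|\le\|Av\|$, we have

$$
U^TX=0,\qquad X^TX\preceq C(A^TA+\tau^2I).
$$

Thus (2.1) holds with

$$
E=U+X(A^TA+\tau^2I)^{-1}A^T,\qquad D=\tau X(A^TA+\tau^2I)^{-1}.
$$

If $\tau\le\sigma_{\min}(A)$, use $E=U+XA^{-1}$ and $D=0$ instead. ∎

### 2.2. The interpolating Hamiltonian

The reduced Hamiltonian will interpolate compressed states and forces. The criterion below is the known one for functions with Lipschitz gradient [21, 22], and the formula is a convex envelope as in [2]. We include the proof because we also need a lower bound.

Consider finitely many triples $(z_a,g_a,h_a)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$ and numbers $\nu<L'$. Put $\gamma=L'-\nu$, and define $c_a$ and $\bar z_a$ by completing the square:

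$$
\pi_a(z):=h_a+g_a^T(z-z_a)+\tfrac{L'}2\|z-z_a\|^2=\tfrac\nu2\|z\|^2+c_a+\tfrac\gamma2\|z-\bar z_a\|^2.
$$

Set

$$
H_r(z)=\tfrac\nu2\|z\|^2+\min_{\lambda_a\ge0,\ \sum\lambda_a=1}\Big\{\sum_a\lambda_ac_a+\tfrac\gamma2\Big\|z-\sum_a\lambda_a\bar z_a\Big\|^2\Big\}. \tag{2.3}
$$

**Lemma 2.2.** *The function $H_r-\frac\nu2\|\cdot\|^2$ is convex and has a $\gamma$-Lipschitz gradient. If, for all $a,b$,*

$$
h_b-h_a-g_a^T(z_b-z_a)\ge\tfrac\nu2\|z_b-z_a\|^2+\tfrac1{2\gamma}\|g_b-g_a-\nu(z_b-z_a)\|^2, \tag{2.4}
$$

*then $H_r(z_a)=h_a$ and $\nabla H_r(z_a)=g_a$. If $\mu'\ge\nu$ and $\pi_a\ge\frac{\mu'}2\|\cdot\|^2$ for every $a$, then $H_r\ge\frac{\mu'}2\|\cdot\|^2$.*

*Proof.* The minimum in (2.3) is the Moreau envelope of a polyhedral convex function. It is therefore convex, and its gradient is $\gamma$-Lipschitz and equals $\gamma(z-\sum\lambda_a\bar z_a)$ at a minimizing $\lambda$.

Take $z=z_a$ and $\lambda=e_a$. Using $\bar z_a=z_a-(g_a-\nu z_a)/\gamma$, one finds that the derivative of the objective in the direction $e_b-e_a$ is the left side of (2.4) minus the right side. So $e_a$ is optimal, and the interpolation conditions follow.

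For the last assertion, let $\psi=\frac{\mu'-\nu}2\|\cdot\|^2$ and $e=z-\sum\lambda_a\bar z_a$. The objective is at least $\sum\lambda_a\psi(\bar z_a+e)\ge\psi(z)$. ∎

### 2.3. A hybrid subspace–sketch approach

Let $K\subset\mathbb R^n$ be bounded, with $0\in K$. Choose a $p$-dimensional subspace $\mathcal V\supset\mathsf{Ran}(B)$, to be retained exactly. Let $d>0$ satisfy **at least one** of

$$
\sup_{x\in K}\operatorname{dist}(x,\mathcal V)\le d,\qquad\qquad \sup_{x\in K}\operatorname{dist}(f(x),\mathcal V)\le Ld. \tag{2.5}
$$

The subspace may come from POD or from a linearization. The choice $\mathcal V=\mathsf{Ran}(B)$, $d\ge\sup_K\|x\|$, is always allowed.

Let $\mathcal N(\delta)$ be the largest number of points of $K$ whose mutual distances exceed $\delta$, and put

$$
\mathcal D=\int_0^d\sqrt{\log(2\mathcal N(\delta))}\,d\delta.
$$

Set $\delta_j=2^{-j}d$. Choose nested sets $0\in K_0\subset K_1\subset\cdots\subset K$, each $K_j$ maximal among sets whose mutual distances exceed $\delta_j$. Every point of $K$ is then within $\delta_j$ of $K_j$. Given a tolerance $0<\varepsilon\le d$, define $j_*$ by $\varepsilon/2<\delta_{j_*}\le\varepsilon$, and write $\delta_*=\delta_{j_*}$ and $K_*=K_{j_*}$.

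Finally, let $C_1$ be twice the bound on $\|E\|$ in (2.1), put $\mu'=\mu/(8C_1^2)$, and let $C_0$ be a sufficiently large absolute constant.

**Algorithm 1: Structure-preserving reduction by a random embedding.**

1. Obtain $A_0,E,U$ from Lemma 2.1. Let the columns of $Z$ be an orthonormal basis for the span in $\mathbb R^n$ of all $q$ blocks of the vectors $Ev$ and $Uv$, $v\in\mathcal V$.
2. Put $k=\lceil(C_0\kappa\mathcal D/\varepsilon)^2\rceil$. Draw $\Gamma\in\mathbb R^{k\times n}$ with independent $N(0,1/k)$ entries, and set
$$G=I_q\otimes\begin{bmatrix}Z^T\\ \Gamma(I-ZZ^T)\end{bmatrix}.$$
3. Set $W_r^T=GE$, $V_r^T=GU$, $A_r=A_0\otimes I$, $B_r=W_r^TB$, and $\Delta=V_rW_r^T-I_n$.
4. Give each directed edge $(a,b)$ between points of $K_*$ the weight
$$f(a)^T\Delta(b-a)-\tfrac\mu8\|b-a\|^2.$$
Let $\phi(b)$ be the largest total weight of a walk from $0$ to $b$.
5. Define $H_r$ by (2.3) with the data
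$$z_a=W_r^Ta,\qquad g_a=V_r^Tf(a),\qquad h_a=H(a)+\phi(a),\qquad a\in K_*.$$
Use $L'=100L$. Use $\nu=\mu'$ if $H$ is $\mu$-strongly convex, and $\nu=-6L$ otherwise.

Step 4 adjusts the energy values to fit the compressed forces. It follows Rockafellar's construction of a potential for a cyclically monotone relation [18].

### 2.4. An *a priori* error bound for the embedded model

**Theorem 2.3.** *Let $H\in\mathcal H(\mu,L)$, let $K,\mathcal V,d,\varepsilon$ be as in §2.3, and let $\ell\ge1$ be an integer. With probability at least $1/2$, Algorithm 1 is well defined and produces a port-Hamiltonian system (1.2) of order*

$$
r\le C\ell\Big(\ell p+\frac{\kappa^2\mathcal D^2}{\varepsilon^2}\Big) \tag{2.6}
$$

*with the following properties.*

*(a) $H_r\in\mathcal H(\mu/C,CL)$, $\|A_r\|\le C\|A\|$, $\|B_r\|\le C\|B\|$, and $R_r\succeq\lambda_{\min}(R)I$. If $H$ is $\mu$-strongly convex, then $H_r$ is $(\mu/C)$-strongly convex. If $J=0$ then $J_r=0$, and if $R=0$ then $R_r=0$.*

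*(b) $V_rB_r=B$, and for all $x,x'\in K$,*

$$
\|\nabla H_r(W_r^Tx)-V_r^Tf(x)\|\le CL\varepsilon, \tag{2.7}
$$

$$
\|(W_r^TA-A_rV_r^T)f(x)\|\le C2^{-\ell}\|A\|L(\|x\|+\varepsilon), \tag{2.8}
$$

$$
\tfrac12\|x-x'\|-C\varepsilon\le\|W_r^T(x-x')\|\le C\|x-x'\|+C\varepsilon. \tag{2.9}
$$

*(c) If $A$ is invertible and $2^\ell\ge\operatorname{cond}(A)$, then $W_r^TA=A_rV_r^T$.*

*Proof.* The matrix $Z$ has at most $2qp$ columns, and $\mathcal D\ge\varepsilon\sqrt{\log2}$. This gives (2.6). Since $G(A_0\otimes I)=A_rG$, Lemma 2.1 gives

$$
W_r^TA-A_rV_r^T=-\tau GD, \tag{2.10}
$$

together with (c) and the assertions about $A_r$.

For $v\in\mathcal V$, the matrix $G^TG$ fixes $Ev$ and $Uv$. Because $\Delta=U^T(G^TG-I)E$, it follows that

$$
\Delta v=\Delta^Tv=0\qquad(v\in\mathcal V). \tag{2.11}
$$

In particular $V_rB_r=B$. Similarly, $\|B_r\|=\|EB\|\le C\|B\|$.

*Step 1: concentration.* We use the following inequality of Laurent and Massart [15, Lemma 1]. For independent standard Gaussians $\xi_i$, weights $\alpha_i\ge0$ and $s>0$,

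$$
\mathbb P\Big(\Big|\sum\alpha_i(\xi_i^2-1)\Big|>2\|\alpha\|_2\sqrt s+2\|\alpha\|_\infty s\Big)\le2e^{-s}.
$$

For $v=(v_1,\dots,v_q)\in\mathbb R^{qn}$, take the singular value decomposition of the matrix with columns $(I-ZZ^T)v_i$. It shows that $\|Gv\|^2-\|v\|^2$ is such a sum, with $\|\alpha\|_2\le\|v\|^2/\sqrt k$ and $\|\alpha\|_\infty\le\|v\|^2/k$. By polarization, for fixed $v,w$ and $t>0$,

$$
|v^T(G^TG-I)w|\le2(t+t^2)\|v\|\|w\| \tag{2.12}
$$

except with probability $4e^{-kt^2}$.

Let $P$ be the orthogonal projector onto $\mathcal V^\perp$. Let $\mathcal S_j$ consist of the vectors

$$
E(a-b),\quad U(f(a)-f(b)),\quad D(f(a)-f(b)),\quad EPa,\quad UPf(a)\qquad(a,b\in K_j).
$$

There are at most $5|K_j|^2$ of them. Define $t_j>0$ by $kt_j^2=\log(2^{j+9}|K_j|^4)$. By a union bound, with probability at least $1/2$, (2.12) holds with $t=t_j$ for every $j\ge0$ and all $v,w\in\mathcal S_j$. We work on this event.

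Comparing the sum with the integral gives

$$
\theta:=\sum_{j\ge0}t_j\delta_j\le\frac{C\mathcal D}{\sqrt k}\le\frac{c_0\delta_*}{\kappa}, \tag{2.13}
$$

where $c_0\le1/8$ can be made as small as we wish through the choice of $C_0$. Thus $t_j\le1/8$ for $j\le j_*$. Also $\|Ev\|\ge\|U^TEv\|=\|v\|$. Hence, for $a,b\in K_*$,

$$
\tfrac12\|b-a\|\le\|z_b-z_a\|\le C_1\|b-a\|,\qquad \|g_b-g_a\|\le2\|f(b)-f(a)\|. \tag{2.14}
$$

*Step 2: work around cycles.* For a cycle $\mathbf a=(a_i)_{i\in\mathbb Z/s\mathbb Z}$, put

$$
I(\mathbf a)=\sum_if(a_i)^T\Delta(a_{i+1}-a_i),\qquad \operatorname{len}(\mathbf a)=\sum_i\|a_{i+1}-a_i\|.
$$

We claim that every cycle in $K_*$ satisfies

$$
|I(\mathbf a)|\le CL\theta\operatorname{len}(\mathbf a). \tag{2.15}
$$

The argument combines chaining [8] with the successive coarsening used in Young integration [23].

For $j<j_*$, define a cycle $\mathbf a^j$ in $K_j$ as follows. Let $a_0^j$ be a nearest point to $a_0$. For $1\le i<s$, keep $a_i^j=a_{i-1}^j$ if this point is within $2\delta_j$ of $a_i$. Otherwise let $a_i^j$ be a nearest point to $a_i$. Then $\|a_i^j-a_i\|\le2\delta_j$ for all $i$.

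If $i'<i$ are consecutive indices at which a new point is chosen, then $\|a_i-a_{i'}\|>\delta_j$. The jump at $i$ is therefore at most $3\|a_i-a_{i'}\|$. The closing edge is no longer than the sum of the other edges, so

$$
\operatorname{len}(\mathbf a^j)\le6\operatorname{len}(\mathbf a).
$$

Put $\mathbf a^{j_*}=\mathbf a$. For $1\le j\le j_*$, write $\mathbf b=\mathbf a^j$ and $\mathbf b'=\mathbf a^{j-1}$. Summation by parts gives

$$
\begin{aligned}
I(\mathbf b)-I(\mathbf b')={}&\sum_i\big(f(b_i)-f(b_i')\big)^T\Delta(b_{i+1}-b_i)\\
&-\sum_i\big(f(b_{i+1}')-f(b_i')\big)^T\Delta(b_{i+1}-b_{i+1}').
\end{aligned}
$$

All these points lie in $K_j$, and $\|b_i-b_i'\|\le6\delta_j$. By (2.12), the difference has modulus at most $CLt_j\delta_j\operatorname{len}(\mathbf a)$.

It remains to bound $I(\mathbf a^0)$. Under the second condition in (2.5), use (2.11) to replace each $f(a_i^0)$ by $Pf(a_i^0)$. Under the first condition, sum by parts and replace each $\Delta a_i^0$ by $\Delta Pa_i^0$. In either case, (2.12) gives $|I(\mathbf a^0)|\le CLt_0d\operatorname{len}(\mathbf a)$. Summing over $j$ proves (2.15).

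*Step 3: the Hamiltonian.* Distinct points of $K_*$ are more than $\delta_*$ apart. For $c_0$ small enough, (2.13) and (2.15) therefore give

$$
I(\mathbf a)\le\tfrac\mu8\delta_*\operatorname{len}(\mathbf a)\le\tfrac\mu8\sum_i\|a_{i+1}-a_i\|^2.
$$

So the graph in the algorithm has no cycle of positive weight. Consequently $\phi$ is finite, $\phi(0)=0$, and $\phi(b)-\phi(a)$ is at least the weight of $(a,b)$. Since $g_a^T(z_b-z_a)=f(a)^T(I+\Delta)(b-a)$, we obtain

$$
h_b-h_a-g_a^T(z_b-z_a)\ge H(b)-H(a)-f(a)^T(b-a)-\tfrac\mu8\|b-a\|^2. \tag{2.16}
$$

We now verify (2.4). In general, by (2.14), the right side of (2.16) is at least

$$
-\tfrac58L\|b-a\|^2\ge-\tfrac52L\|z_b-z_a\|^2,
$$

and $\|g_b-g_a\|\le4L\|z_b-z_a\|$. With $\nu=-6L$, the right side of (2.4) is at most $(-3+\frac{100}{212})L\|z_b-z_a\|^2$, which is smaller.

If $H$ is $\mu$-strongly convex, then $H(b)-H(a)-f(a)^T(b-a)$ is bounded below by both $\frac\mu2\|b-a\|^2$ and $\frac1{2L}\|f(b)-f(a)\|^2$. Averaging these bounds shows that the right side of (2.16) is at least

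$$
\mu'\|z_b-z_a\|^2+\tfrac1{16L}\|g_b-g_a\|^2.
$$

This implies (2.4) with $\nu=\mu'$, because $\gamma\ge99L$.

Next we bound $H_r$ from below. Evaluating the nonnegative function $H$ at $b-f(b)/L$ shows that $H(b)\ge\|f(b)\|^2/(2L)$. Taking $a=0$ in (2.16) then gives

$$
h_b\ge H(b)-\tfrac\mu8\|b\|^2\ge\tfrac\mu8\|b\|^2+\tfrac1{4L}\|f(b)\|^2\ge\mu'\|z_b\|^2+\tfrac1{16L}\|g_b\|^2.
$$

Hence

$$
\pi_b(z)\ge\mu'\|z_b\|^2+46L\|z-z_b\|^2\ge\tfrac{\mu'}2\|z\|^2.
$$

Lemma 2.2 now gives the remaining assertions of (a), and $\nabla H_r(z_a)=g_a$ for $a\in K_*$.

*Step 4: points outside the net.* For $x\in K$, let $a_j$ be a nearest point of $K_j$, and put $a=a_{j_*}$. Then $a_j\to x$ and $\|a_j-a_{j-1}\|\le3\delta_j$. By (2.12), $\|Gv\|\le(1+2t_j)\|v\|$ for $v\in\mathcal S_j$. Summing over $j>j_*$ and using (2.13), we get

$$
\|GE(x-a)\|\le C\varepsilon,\qquad \|GU(f(x)-f(a))\|+\|GD(f(x)-f(a))\|\le CL\varepsilon.
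$$

Now (2.7) follows from interpolation at $a$ and the Lipschitz bound on $\nabla H_r$. Estimate (2.9) follows from (2.14). Finally, (2.8) follows from (2.10) and $\|GDf(a)\|\le CL\|a\|$. ∎

The theorem also improves on a good subspace when one is available. Suppose $K$ is a Lipschitz image of $[0,1]^s$, and let $\mathcal V$ be spanned by $\mathsf{Ran}(B)$ and a grid of snapshots. Then $d=O(p^{-1/s})$ and $\mathcal D=O(d\sqrt{\log(2/d)})$. Taking $k\asymp p$ and $\ell\asymp\log p$ gives the tolerance $r^{-1/2-1/s}$ up to logarithms, whereas the subspace itself guarantees only $p^{-1/s}$. Makovoz [16] obtained a gain of the same kind for neural networks.

## 3. Input-independent structure-preserving model reduction

We now let $K$ contain every state that an admissible input can reach. Its entropy is controlled by the inputs, through the following classical estimate.

**Lemma 3.1.** *The unit ball of the Sobolev space $W^{1,2}(0,T;\mathbb R^m)$ can be covered by $\exp(C_Tm/\delta)$ balls of radius $\delta$ in $L^2$.*

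*Proof.* We may assume $\delta<1$. In the cosine basis, the ball is an ellipsoid with ordered semiaxes $\alpha_i\le C_Tm/i$. Discard those shorter than $\delta/2$. At most $i_0=\lceil2C_Tm/\delta\rceil$ remain. Comparing volumes gives a $\delta/2$-net of the remaining ellipsoid of size at most

$$
\prod_{\alpha_i\ge\delta/2}\frac{6\alpha_i}\delta\le\prod_{i\le i_0}\frac{3i_0}i\le(3e)^{i_0}.\qquad∎
$$

### 3.1. An *a priori* error bound for all inputs

**Theorem 3.2.** *Let $H\in\mathcal H(\mu,L)$, $T>0$ and $0<\varepsilon\le1$. There is a port-Hamiltonian model (1.2), with the properties in Theorem 2.3(a) and of order*

$$
r\le C_*\,m\,\varepsilon^{-2}\log(2/\varepsilon),
$$

*and there is a map $\Phi:\mathbb R^r\to\mathbb R^n$, such that*

$$
\|y(t)-y_r(t)\|\le\varepsilon,\qquad \|x(t)-\Phi(x_r(t))\|\le\varepsilon\qquad(0\le t\le T)
$$

*for every input with $\|u\|_{L^2(0,T)}\le1$. The constant $C_*$ depends only on $\mu$, $L$, $T$ and upper bounds for $\|A\|$ and $\|B\|$.*

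*Proof.* Let $K$ be the set of states reached by these inputs in $[0,T]$. By delaying an input, every such state can be reached at time $T$. Put $\omega(t)=\int_0^tu$, so that $x(t)=B\omega(t)+A\int_0^tf(x)$. For two inputs, Gronwall's inequality gives

$$
\|x(T)-\tilde x(T)\|\le C_*\big(\|\omega(T)-\tilde\omega(T)\|+\|\omega-\tilde\omega\|_{L^2}\big).
$$

The functions $\omega$ are bounded in $W^{1,2}$, and their endpoints lie in a ball of radius $\sqrt T$ in $\mathbb R^m$. So $K$ has radius at most $C_*$, and Lemma 3.1 gives $\log\mathcal N(\delta)\le C_*m/\delta$. With $\mathcal V=\mathsf{Ran}(B)$ and $d=\max(1,\sup_K\|x\|)$, we have $\mathcal D\le C_*\sqrt m$.

Apply Theorem 2.3 with a tolerance $\varepsilon'\le1$ and $\ell=\lceil\log_2(2/\varepsilon')\rceil$. The error $e=x_r-W_r^Tx$ satisfies $e(0)=0$ and

$$
\begin{aligned}
\dot e&=A_r\big(\nabla H_r(x_r)-V_r^Tf(x)\big)+(A_rV_r^T-W_r^TA)f(x),\\
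y_r-y&=B_r^T\big(\nabla H_r(x_r)-V_r^Tf(x)\big).
\end{aligned} \tag{3.1}
$$

By (2.7) and (2.8), both right sides have norm at most $C_*(\|e\|+\varepsilon')$. Gronwall's inequality gives $\|e\|+\|y_r-y\|\le C_*\varepsilon'$.

Let $\Phi(z)$ be a point $a\in K_*$ minimizing $\|z-W_r^Ta\|$. By (2.9), $\|x-\Phi(x_r)\|\le C(\|e\|+\varepsilon')$. Taking $\varepsilon'=\varepsilon/C_*$ with $C_*$ large completes the proof. ∎

### 3.2. Two illustrative examples

Both examples of [5] are covered, although their forces grow exponentially.

For the Toda lattice, use the strains $s_k=q_k-q_{k+1}$ and $s_N=q_N$ as coordinates. Then

$$
\|J\|\le2,\qquad H=\sum_k\big(\tfrac12p_k^2+e^{s_k}-1-s_k\big).
$$

The ladder network also has $\|J\|\le2$, and its Hamiltonian has the same form up to fixed physical constants.

In both cases $\|y\|$ is bounded by a constant times $1+H$, uniformly in the number $N$ of stages. Since $\dot H\le y^Tu$, every coordinate stays in a fixed interval for $t\le T$ and $\|u\|_{L^2}\le1$. Continuing the scalar energies quadratically outside this interval changes none of these trajectories. It gives a strongly convex Hamiltonian in $\mathcal H(\mu,L)$, with $\mu$ and $L$ independent of $N$. Theorem 3.2 therefore applies uniformly in $N$, with no small-signal assumption.

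### 3.3. An *a priori* error bound for gradient systems

The constant in Theorem 3.2 grows exponentially with $\|A\|LT$. For strictly dissipative gradient systems, such as grounded RC networks with strongly monotone Lipschitz capacitors, the horizon drops out and stiffness enters only through a logarithm.

**Theorem 3.3.** *Let $J=0$ and $R\succeq\rho I$ with $\rho>0$, and put $\Theta=\|R\|/\rho$. Let $H\in\mathcal H(\mu,L)$ be $\mu$-strongly convex, and let $0<\varepsilon\le1$. There is a model (1.2), with the properties in Theorem 2.3(a) and of order*

$$
r\le C_*\,m\,\varepsilon^{-2}\log^3(2\Theta),
$$

*such that every input with $\sup_t\|u(t)\|\le1$ satisfies*

$$
\sup_{T>0}\frac1T\int_0^T\|y-y_r\|^2dt\le\varepsilon^2,\qquad \sup_{t\ge0}\|y(t)-y_r(t)\|\le\sqrt\Theta\,\varepsilon.
$$

*Here $C_*$ depends only on $\mu$, $L$, $\rho$ and an upper bound for $\|B\|$.*

*Proof.* Let $K$ be the set of all states reached by such inputs. Extend all signals by zero to negative times. Define $\omega$ by $\dot\omega=-\omega+u$, $\omega(0)=0$, so that $\|\omega\|\le1$ and $\|\dot\omega\|\le2$. Put

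$$
\lambda=\mu\rho/2,\qquad |v|_t^2=\int_{-\infty}^te^{-\lambda(t-s)}\|v(s)\|^2ds.
$$

Let $\hat x,\hat f,\hat\omega$ be the differences between the signals produced by two inputs. Then $v=\hat x-B\hat\omega$ satisfies

$$
\dot v=-R\hat f+B\hat\omega,\qquad v^T\hat f\ge\mu\|v\|^2-L\|B\|\|v\|\|\hat\omega\|.
$$

Hence $\mathcal E=v^TR^{-1}v$ obeys $\dot{\mathcal E}+\lambda\mathcal E+\frac\mu2\|v\|^2\le C_*\|\hat\omega\|^2$. Integration gives

$$
|\hat x|_t\le C_*|\hat\omega|_t,\qquad \|\hat x(t)\|\le C_*\big(\sqrt\Theta\,|\hat\omega|_t+\|\hat\omega(t)\|\big). \tag{3.2}
$$

Apply the first inequality to an input and a delayed copy of it, and let the delay tend to zero. Fatou's lemma gives $|\dot x|_t\le C_*$. Therefore

$$
\|\hat x(t)\|^2\le\lambda|\hat x|_t^2+2|\hat x|_t\,|\dot{\hat x}|_t\le C_*|\hat\omega|_t. \tag{3.3}
$$

In particular, $K$ has radius at most $C_*$.

Cover the histories $s\mapsto\omega(t-s)$ on each interval $[i,i+1]$ by $L^2$ balls of radius $\delta e^{\lambda i/4}$. By Lemma 3.1, this gives a cover by $\exp(C_*m/\delta)$ sets of diameter at most $C_*\delta$ in $|\cdot|_t$. Any two states of $K$ can be reached at a common time, so (3.2) and (3.3) imply

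$$
\log\mathcal N(\delta)\le C_*m\min\big(\delta^{-2},\sqrt\Theta\,\delta^{-1}\big).
$$

Choose $\mathcal V$ and $d$ as in Theorem 3.2. Splitting the integral at $\Theta^{-1/2}$ gives $\mathcal D\le C_*\sqrt m\log(2\Theta)$.

Apply Theorem 2.3 with tolerance $\varepsilon'\le1$ and $\ell=\lceil\log_2(2\Theta)\rceil$. Then $A_r=-R_r$, and by (c) the last term of the first equation in (3.1) vanishes. Strong convexity of $H_r$ and (2.7) give

$$
\frac d{dt}\,e^TR_r^{-1}e\le-\mu'\|e\|^2+C_*(\varepsilon')^2.
$$

Thus $\int_0^T\|e\|^2\le C_*T(\varepsilon')^2$. Since $\rho I\preceq R_r\preceq C\|R\|I$, we also have $\|e(t)\|^2\le C_*\Theta(\varepsilon')^2$. The output equation in (3.1), with $\varepsilon'=\varepsilon/C_*$, gives the result. ∎

## 4. Lower bounds for structure-preserving reduction

The examples in this section have $T=2$, $J=0$, and a smooth Hamiltonian satisfying

$$
H(0)=0,\qquad\nabla H(0)=0,\qquad \tfrac12I\preceq\nabla^2H\preceq\tfrac32I. \tag{4.1}
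$$

Their first $m$ coordinates are integrators: we take

$$
R=\operatorname{diag}(0_m,I_{n-m}),\qquad B=3[e_1,\dots,e_m]. \tag{4.2}
$$

Theorem 3.2 applies to all of them with an absolute constant.

### 4.1. A subsystem that recognizes inputs

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $t_0=1.005$ and $t_1=1.01$. Fix a smooth nondecreasing function $g$ that equals $0$ on $(-\infty,1]$ and $1$ on $[t_0,\infty)$.

**Lemma 4.1.** *There is $c_1\in(0,1)$ with the following property. For each integer $M\ge4$, put $\delta=c_1M^{-3/2}$. There are $N\ge e^{M/8}$ paths $\xi^a:[0,2]\to\mathbb R$, with $\xi^a(0)=0$ and $|\dot\xi^a|\le2$, and smooth functions $h_0,\theta_1,\dots,\theta_N$ of $(\xi,w)\in\mathbb R\times\mathbb R^M$ vanishing near the origin, such that:*

*(a) $\|\nabla^2h_0\|\le1/4$, the $\theta_a$ have disjoint supports, and their derivatives of order $j\le2$ have norm at most $C\delta^{-j}$.*

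*(b) Along $\xi=\xi^a$ and the solution of $\dot w=-w-\nabla_wh_0$, $w(0)=0$, we have for $t\le t_1$*

$$
\theta_a=g(t),\qquad\theta_b=0\quad(b\ne a),\qquad\nabla_w\theta_b=0\quad(\text{all }b).
$$

*At $t=t_1$, the full gradient of every $\theta_b$ vanishes.*

*Proof.* Let $0\le\psi\le1$ be smooth and compactly supported in $(0,1)$, with integral $\beta>0$. Define

$$
h_0(\xi,w)=-\frac cM\,\chi(M\|w\|)\sum_{j=1}^Mw_j\,\psi(M\xi-j+1).
$$

At most one term is active at any point. Rescaling by $M$ shows that the Hessian has norm at most $1/4$ for a small absolute $c$. Along any path $\xi$ we have $\|w\|\le c/M$, and hence

$$
\dot w_j=-w_j+\frac cM\psi(M\xi-j+1).
$$

By the Gilbert–Varshamov bound, there are $N\ge e^{M/8}$ binary words of length $M$ with mutual Hamming distances at least $M/4$. In the $j$th time slot of length $1/M$, let $\xi^a$ move from $(j-1)/M$ to $j/M$. It does so at speed $1$ if the $j$th bit of word $a$ is one. Otherwise it moves at speed $2$ and then rests. For $t\ge1$, put $\xi^a(t)=t$.

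Let $w^a=w(1)$. Each coordinate of $w^a$ is at most $c\beta M^{-2}$. Changing the $j$th bit changes the $j$th coordinate by at least

$$
c\beta M^{-2}e^{-1}\big(e^{-1/4}-\tfrac12\big)\ge\tfrac1{10}c\beta M^{-2}.
$$

With $c_1=c\beta/100$, it follows that $\|w^a\|\le100\delta$ and $\|w^a-w^b\|\ge5\delta$ for $a\ne b$. For $1\le t\le t_1$, the solution $w(t)=e^{1-t}w^a$ stays within $\delta$ of $w^a$. The functions $\theta_a(\xi,w)=g(\xi)\chi(\|w-w^a\|/\delta)$ have the required properties. ∎

Under (4.2), the path $\xi^a$ is produced by $u_1=\dot\xi^a/3$, and $\|u_1\|_{L^2(0,2)}^2\le8/9$.

### 4.2. A lower bound for Petrov–Galerkin models

The projector $V_rW_r^T$ enters the error constants of [5]. The next theorem allows it to be exponentially large, and asks only that the output be accurate.

**Theorem 4.2.** *For every sufficiently small $\varepsilon$ there is a two-port system satisfying (4.1) and (4.2), with $J=0$, that has the following property. If a model (1.3) satisfies $\sup_{t\le2}\|y-y_r\|\le\varepsilon$ for all $\|u\|_{L^2(0,2)}\le1$, then*

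$$
\max\{r,\|V_rW_r^T\|\}\ge\exp(c\,\varepsilon^{-2/3}).
$$

*Proof.* Use Lemma 4.1 and the state $x=(\xi,\zeta,w,v)\in\mathbb R^2\times\mathbb R^M\times\mathbb R^N$. For a sign vector $s\in\{\pm1\}^N$, put

$$
\begin{aligned}
H_s(x)={}&\tfrac12\|x\|^2+h_0(\xi,w)-c_2\delta\,\chi(\|v\|/\delta)\sum_av_a\theta_a(\xi,w)\\
&+c_2\eta\,\zeta\,\chi(\zeta/\eta)\sum_as_a\,\chi(\|v-4\eta e_a\|/\eta),
\end{aligned} \tag{4.3}
$$

where $4\eta=c_2\delta\int_1^{t_1}e^{t-t_1}g(t)\,dt$. Within each sum the supports are disjoint. Rescaling shows that (4.1) holds for a small absolute $c_2$. It still holds if terms are removed from the sums.

Apply the input $u^a=(\dot\xi^a/3,0)$. Then $\zeta=0$, and $w$ follows the trajectory of Lemma 4.1. Up to time $t_1$ we have $\dot v=-v+c_2\delta g(t)e_a$. Thus $v(t_1)=4\eta e_a$, and

$$
y_2(t_1)=3c_2\eta\,s_a. \tag{4.4}
$$

Choose the largest $M$ with $c_2\eta\ge\varepsilon$. Then $M\asymp\varepsilon^{-2/3}$, and the outputs of any two of these $2^N$ systems differ by at least $6\varepsilon$ for some $u^a$.

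Suppose that every $s$ admits an accurate model with $r\le X$ and $\|V_rW_r^T\|\le X$. A change of reduced coordinates makes the columns of $V_r$ orthonormal. Then $\|W_r\|\le X$, $\|R_r\|\le X^2$ and $\|B_r\|\le3X$. We show that there are too few essentially different models of this kind.

Let $Q$ be the orthogonal projector in $\mathbb R^N$ onto the range of the $v$-block of $V_r$. For $0<\sigma\le1/2$, put $S=\{a:\|Qe_a\|>\sigma\}$. Since $Q$ has rank at most $r$, we have $|S|\le X/\sigma^2$. Let $H_s^S$ be (4.3) with both sums restricted to $S$.

On $\mathsf{Ran}(V_r)$, the omitted terms of the last sum vanish, because $\operatorname{dist}(4\eta e_a,\mathsf{Ran}\,Q)>2\eta$ for $a\notin S$. In the other sum, $v_a=(Qe_a)^Tv$. Consequently,

$$
\|\nabla(H_s\circ V_r)-\nabla(H_s^S\circ V_r)\|\le C\sigma\quad\text{on }\mathbb R^r.
$$

Replace $H_s\circ V_r$ by $H_s^S\circ V_r$ in the reduced model. The resulting change $e$ in the state lies in $\mathsf{Ran}(R_r)$. With $R_r^+$ the pseudoinverse, strong convexity gives

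$$
\frac d{dt}\,e^TR_r^+e\le-\|e\|^2+C\sigma\|e\|\le C\sigma^2.
$$

So $\|e\|\le CX\sigma$, and the output changes by at most $CX^2\sigma$. Choose $\sigma=c\varepsilon/X^2$ to make this at most $\varepsilon$.

The function $H_s^S$ is invariant under orthogonal transformations of $(v_a)_{a\notin S}$. Without changing $H_s^S\circ V_r$, we may therefore assume that all but the first $r$ of the corresponding rows of $V_r$ vanish. The modified model is then specified by the discrete data $(r,S,s|_S)$ and by the remaining entries of $V_r$, $R_r$ and $B_r$. There are at most $n_1=C(XM/\varepsilon)^C$ such entries, each of modulus at most $3X^2$.

By Gronwall's inequality, two modified models with the same discrete data have outputs within $\varepsilon$ if their entries differ by at most $\vartheta=\varepsilon n_1^{-1}e^{-CX^2}$. Partition the entries into cubes of side $\vartheta$. This divides the modified models into at most

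$$
X(2N+1)^{X/\sigma^2}(7X^2/\vartheta)^{n_1}
$$

classes. Two sign vectors with models in the same class have true outputs within $5\varepsilon$, and so coincide by (4.4). The number of classes is therefore at least $2^N$. Taking logarithms gives

$$
N\le C(XM/\varepsilon)^C\log(2N+1).
$$

Since $N\ge e^{M/8}$, this is impossible for $X=\exp(c\varepsilon^{-2/3})$ when $c$ and $\varepsilon$ are small. ∎

### 4.3. A lower bound for linear encodings

The next result shows that (2.7) and (2.9), together with strong convexity, force the exponent $2$ even on a reachable set.

**Theorem 4.3.** *Fix $\Lambda\ge1$. For every sufficiently small $\varepsilon$ there is a three-port system satisfying (4.1) and (4.2), with $J=0$, that has the following property. Let $K$ be the set of states reached in $[0,2]$ by inputs with $\|u\|_{L^2(0,2)}\le1$. Suppose that $V_r,W_r\in\mathbb R^{n\times r}$ and a continuously differentiable, $\Lambda^{-1}$-strongly convex function $H_r$ satisfy*

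$$
\|\nabla H_r(W_r^Tx)-V_r^Tf(x)\|\le\varepsilon,
$$

$$
\Lambda^{-1}\|x-x'\|-\varepsilon\le\|W_r^T(x-x')\|\le\Lambda\|x-x'\|+\varepsilon
$$

*for all $x,x'\in K$. Then $r\ge c_\Lambda\,\varepsilon^{-2}\log^{-3}(1/\varepsilon)$.*

*Proof.* Put $n_0=\lceil\varepsilon^{-2}\rceil$ and $M=\lceil16\log n_0\rceil$. Label $n_0^2$ of the paths in Lemma 4.1 by the pairs $(i,j)$ with $0\le i\le n_0$, $1\le j\le n_0$ and $i\ne j$. Use the state $x=(\xi,\zeta_1,\zeta_2,w,v)$, where $v\in\mathbb R^{n_0}$. With the convention $v_0=0$, define

$$
H=\tfrac12\|x\|^2+h_0(\xi,w)-c_2\,\chi\big(\|(\zeta_1,\zeta_2,v)\|/\delta\big)\sum_{(i,j)}\theta_{ij}(\xi,w)\,(\zeta_1v_j+\zeta_2v_i).
$$

Again (4.1) holds for a small absolute $c_2$. Let $e_j$ denote the unit vector of the coordinate $v_j$, with $e_0=0$, and let $b_1,b_2$ be those of $\zeta_1,\zeta_2$. Put $d_j=e_j+c_2b_1$.

Drive $\xi$ along the path $(i,j)$, and keep $u_2=u_3=0$ until $t_0$. On $[t_0,t_1]$, as long as $\|(\zeta_1,\zeta_2,v)\|\le\delta$, we have

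$$
\dot\zeta_1=3u_2,\quad\dot v_j=-v_j+c_2\zeta_1,\qquad\dot\zeta_2=3u_3,\quad\dot v_i=-v_i+c_2\zeta_2,
$$

the last equation being absent if $i=0$. This is a fixed controllable linear system, and it does not affect $\xi$ or $w$. Hence, for some $\eta=c\delta$ and some point $x^{ij}$, the set $K$ contains the rectangle

$$
x=x^{ij}+\sigma_1d_j+\sigma_2b_2,\qquad0\le\sigma_1,\sigma_2\le\eta.
$$

On this rectangle,

$$
f(x)=f(x^{ij})+\sigma_1(1-c_2^2)e_j+\sigma_2(b_2-c_2e_i). \tag{4.5}
$$

Note that $\eta\asymp\log^{-3/2}(1/\varepsilon)$, so $\varepsilon/\eta\to0$ as $\varepsilon\to0$.

Let $F=V_rW_r^T$. The integral of $\nabla H_r$ around the image of the boundary of the rectangle is zero. The hypotheses therefore give $|\oint f^TF\,dx|\le C_\Lambda\varepsilon\eta$. Evaluating this integral with (4.5), we obtain

$$
\big|(1-c_2^2)e_j^TFb_2-(b_2-c_2e_i)^TFd_j\big|\le C_\Lambda\varepsilon/\eta.
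$$

Subtracting the case $i=0$ yields

$$
|e_i^TFd_j|\le C_\Lambda\varepsilon/\eta\qquad(i\ne j).
$$

Now apply strong convexity to the images of $x^{ij}$ and $x^{ij}+\eta d_j$. Their difference $z=\eta W_r^Td_j$ satisfies $\|z\|\ge\eta/\Lambda-\varepsilon$, and

$$
\eta^2(1-c_2^2)\,e_j^TFd_j\ge\Lambda^{-1}\|z\|^2-2\varepsilon\|z\|\ge c_\Lambda\eta^2.
$$

Divide each column of $(e_i^TFd_j)_{i,j=1}^{n_0}$ by its diagonal entry. The resulting matrix $Y$ has rank at most $r$, unit diagonal, and off-diagonal entries of modulus at most $C_\Lambda\varepsilon/\eta$. The trace argument of Alon [1] finishes the proof:

$$
r\ge\frac{(\operatorname{tr}Y)^2}{\|Y\|_F^2}\ge\frac{n_0}{1+C_\Lambda n_0\varepsilon^2/\eta^2}\ge c_\Lambda\frac{\eta^2}{\varepsilon^2}.\qquad∎
$$

## 5. Conclusions

A port-Hamiltonian system with bounded constant matrices and a Hamiltonian in $\mathcal H(\mu,L)$ can be reduced within its own class, to an order independent of its dimension. The reduced model is accurate for all inputs in the unit ball of $L^2$ on a fixed interval. The order is quadratic in $1/\varepsilon$ up to a logarithm, while the Petrov–Galerkin models (1.3) can require a stretched exponential order or projector norm.

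Two limitations remain. First, Theorem 4.3 concerns linear encodings, and we have not determined whether nonlinear ones give port-Hamiltonian models with a smaller exponent. Second, evaluating (2.3) requires a convex quadratic program with one unknown per point of $K_*$. Its size does not involve $n$, but in Theorem 3.2 our only bound on it is $\exp(C_*m/\varepsilon)$. Some superpolynomial growth is unavoidable over the whole class: by (4.4), any method needs at least $\exp(c\varepsilon^{-2/3})$ bits to describe an accurate model of some system (4.3). Fast evaluation therefore requires further assumptions on $H$.
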